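# The Computational Cost of Full Information in Intersection Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpturer, Halpern, and van der Meyden gave a knowledge-based program that lets vehicles with unreliable radios cross an intersection in a lexicographically optimal way. If vehicles broadcast only their intended moves, the program has a polynomial-time implementation. We ask how hard it is to act optimally if vehicles broadcast everything they know. We allow any number of lanes and any conflict relation, and we consider both crash failures and sending omissions. When the intersection and a finite transmission environment are given as input, executing the program is PSPACE-complete. Changing the program does not restore tractability: on a suitable family of intersections and transmission environments, every lexicographically optimal protocol must perform NP-hard computations, provided that it avoids unnecessary waiting as long as all lanes are occupied and no radio has failed. Finally, even if only vehicles at the fronts of their queues can communicate, every lexicographically optimal improvement of the polynomial-time protocol is coNP-hard to execute.

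## 1 Introduction

A vehicle that hears nothing from a crossing lane cannot conclude that the lane is empty, since it may hold a vehicle whose radio has failed. Alpturer, Halpern, and van der Meyden [1] showed how to make the best of this situation. Their knowledge-based program $\mathbf P$ lets a vehicle go if it has a green light, or if it knows that its move conflicts with that of no departing vehicle of higher priority. The implementations of $\mathbf P$ are *lexicographically optimal*, relative to the information that vehicles exchange. When each vehicle at the front of a queue announces only its intended move, the implementation is a polynomial-time protocol, $P^{\mathit{intent}}$.

That protocol discards useful information. For example, it forgets an announcement after one round, even if the sender is still waiting. A protocol that cannot be improved by further communication has to be optimal with respect to *full information exchange*. We ask whether a vehicle can compute what such a protocol requires of it.

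Experience with agreement problems suggests that it can. Under crash failures and sending omissions, there are polynomial-time protocols that are optimal with respect to full information, for both simultaneous agreement [7, 13] and eventual agreement [2, 5]. The classical hardness result needs general omissions [13], and there an NP oracle suffices [11].

The intersection problem behaves differently. We use the model of [1], in which an intersection is an arbitrary conflict relation on moves, and a *transmission environment* says which queue positions can hear which. We prove the following for full information exchange, under either crash failures or sending omissions.

1. Executing $\mathbf P$ is PSPACE-complete when the intersection and a finite transmission environment are part of the input. The lower bound holds for every safe protocol that obeys a suitable traffic light and never waits when it knows that going is safe (Theorem 8).
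2. For a suitable family of intersections and transmission environments, every lexicographically optimal, *work-conserving* protocol is NP-hard to execute (Theorem 9). Work conservation forbids unnecessary waiting only as long as all lanes have been occupied and nothing has failed. No priority rule is assumed.
3. If only the fronts of the queues can communicate, it is still coNP-hard to execute $\mathbf P$, or any lexicographically optimal protocol that lexicographically dominates $P^{\mathit{intent}}$ (Theorem 10).

The protocol $P^{\mathit{intent}}$ is work-conserving, runs in polynomial time, and is lexicographically optimal for its own information exchange. Unless P = NP, these three properties cannot in general be combined under full information exchange.

Section 2 describes the model, and Section 3 relates optimality to what agents know. Section 4 determines the complexity of $\mathbf P$. Section 5 gives lower bounds for other optimal protocols. Section 6 discusses related work and the limits of the results. Proofs are in the appendix.

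## 2 Intersection contexts with full information

We recall the parts of the model of [1] that we need.

**Intersections.** An intersection $I$ has approach lanes $1,\dots,k$ and a set of exits. A *move* is a pair consisting of a lane and an exit. A symmetric relation specifies which moves from different lanes *conflict*; the other pairs are *compatible*. Each lane has a queue, empty at time 0, whose *front* is position 0. Agents are named by natural numbers.

**Rounds.** At each time $t\ge1$, the following happen in order.

- The agents that decided to go at time $t-1$ leave, and at most one new agent joins the back of each queue.
- Each agent senses its lane, its intended move, and whether it is at the front.
- Each agent in a queue broadcasts a message, unless its transmitter fails.
- Each front agent decides whether to go. If it decides to, we say that it *goes at time $t$*.

A transmission environment $T$ is a relation on pairs (lane, position). A broadcast from $(l,p)$ is received at $(l',p')$ exactly when $((l,p),(l',p'))\in T$. Every $T$ contains
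$$T_0=\{((l,0),(l',0)) : 1\le l,l'\le k\}.$$
In particular, a front agent hears itself exactly when its transmitter works.

**Adversaries.** An adversary chooses each agent's arrival time and move, and the times at which its transmitter fails. With *sending omissions* ($\mathit{SO}$), these times are arbitrary. With *crash failures* ($\mathit{CR}$), a transmitter that fails never recovers. In both models, receivers are reliable, any number of transmitters may fail, and an agent with a failed transmitter continues to follow its protocol. Every finite pattern of arrivals and permitted failures extends to an adversary, so we often describe only the beginning of a run.

**Full information.** An agent's local state consists of its name and, for each time so far, its sensor reading and the messages it received. Its message consists of its previous state and its new reading.

We write $\gamma(I,T,\mathcal F)$ for the resulting context, where $\mathcal F\in\{\mathit{CR},\mathit{SO}\}$. Unless we say otherwise, $T$ is finite and the same in all runs; in the terminology of [1], the transmission environment is *fixed*.

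**Protocols and knowledge.** A protocol $Q$ maps local states to $\{\mathtt{go},\mathtt{noop}\}$, and selects $\mathtt{go}$ only at the front. It is an *intersection protocol* if it is

- *safe*: agents with conflicting moves never go at the same time, and
- *live*: every front agent eventually goes.

A state is *reachable* if it occurs in a run of $Q$. Agent $i$ *knows* $\varphi$, written $K_i\varphi$, if $\varphi$ holds at every point of a run of $Q$ at which $i$ has its current state [8].

To *execute* a protocol is to compute its action at a reachable state. We represent states by communication graphs [13], with one node for each agent and time mentioned. At most $kt$ agents arrive by time $t$, so these graphs have polynomially many nodes. The conflict relation and $T$ are given as explicit lists.

## 3 Unnecessary waiting and optimality

A front agent *waits unnecessarily* if it does not go, although its move is compatible with those of all agents that do. Runs of two protocols *correspond* if they have the same adversary.

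**Definition 1 (lexicographic optimality [1]).** $Q'$ *lexicographically dominates* $Q$ if, whenever corresponding runs differ in who goes, a strict superset of agents goes under $Q'$ at the first time they differ. The domination is *strict* if some corresponding runs do differ. An intersection protocol is *lexicographically optimal* if no intersection protocol strictly lexicographically dominates it.

With failures, unnecessary waiting cannot in general be eliminated. We consider two weaker requirements. The first concerns waiting that an agent knows to be unnecessary, in the spirit of Moses and Patkin [12]. The second concerns heavy traffic without failures.

**Definition 2 (eagerness).** A protocol is *eager* if a front agent goes whenever it knows that no agent with a conflicting move is going.

**Definition 3 (work conservation).** A run is *saturated through time $t$* if, at each time $1,\dots,t$, every lane is occupied and every agent in a queue transmits. A protocol is *work-conserving* if no agent waits unnecessarily at time $t$ in a run that is saturated through $t$.

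The next lemma isolates the argument by which $\mathbf P$ is proved optimal in [1].

**Lemma 4.** *Every eager intersection protocol is lexicographically optimal.*

The converse is not immediate. Other agents may rely on a waiting agent to block its lane, so releasing it early can cause a later collision. This cannot happen if nobody has any evidence that the agent was there.

Call an agent a *silent newcomer* at time $t$ if it arrives at time $t$ in an empty lane and does not transmit. An agent can tell from its state whether it is a silent newcomer.

**Lemma 5.** *In a lexicographically optimal intersection protocol for $\gamma(I,T,\mathcal F)$, a silent newcomer goes whenever it knows that no agent with a conflicting move is going.*

## 4 Implementing the knowledge-based program

### 4.1 The program and an upper bound

At time $t$, order the lanes cyclically, starting with the lane congruent to $t$ modulo $k$.

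The protocol $P^{\mathit{intent}}$ of [1, Section 8.2] scans the lanes in this order and builds a set $S$ of moves. If the front agent of a lane is heard at time $t$, its move is that lane's only candidate. Otherwise all moves from the lane are candidates. A candidate is added to $S$ if it is compatible with all moves added from earlier lanes. A front agent goes if its move is in $S$.

All front agents compute the same $S$, so the agents selected have compatible moves, whatever happened earlier. We regard $P^{\mathit{intent}}$ as a full-information protocol that ignores most of its state.

**Proposition 6.** *$P^{\mathit{intent}}$ is work-conserving, as is every safe protocol that lexicographically dominates it.*

A *traffic light* $\sigma$ is a periodic sequence $\sigma(1),\sigma(2),\dots$ of conflict-free sets of moves in which every move occurs. It is given by listing one period. A protocol *obeys* $\sigma$ if, at each time $t$, every front agent whose move is in $\sigma(t)$ goes.

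Let $R$ be one of three rules for selecting front agents: the empty rule $\emptyset$, a traffic light, or $P^{\mathit{intent}}$. Let $V_i$ say that $i$'s move is compatible with that of every other going agent that is selected by $R$ or is in an earlier lane. Consider the following program.

> **Program $\mathbf P[R]_i$**
>
> **if** $K_i(\mathit{front}_i\wedge(R\text{ selects }i\ \vee\ V_i))$ **then** $\mathtt{go}$ **else** $\mathtt{noop}$

A protocol *implements* the program if it goes exactly when the test holds in its own set of runs.

The programs $\mathbf P[\sigma]$ and $\mathbf P[\emptyset]$ are instances of the program $\mathbf P$ of [1], and $\mathbf P[\emptyset]$ is the instance implemented there. We include $\mathbf P[P^{\mathit{intent}}]$ to show that the protocols considered in Section 5 exist.

**Proposition 7.** *For each of these rules $R$, the program $\mathbf P[R]$ has an implementation in $\gamma(I,T,\mathcal F)$, unique on reachable states. The implementation is an eager intersection protocol and can be executed in polynomial space. If $R=P^{\mathit{intent}}$, it lexicographically dominates $P^{\mathit{intent}}$.*

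### 4.2 A matching lower bound

The program has a single knowledge test. But to decide whether a lane is still blocked, an agent must work out whether a silent agent has left it. That depends on what the silent agent knew about other silent agents, and so on. Each step of this reasoning can simulate one quantifier.

**Theorem 8.** *Let $\mathcal F\in\{\mathit{CR},\mathit{SO}\}$. From a quantified Boolean formula $\Phi$, one can compute in polynomial time an intersection $I$ with two exits, a finite transmission environment $T$, a traffic light $\sigma$, and a local state $s$ with the following property. Suppose that, in $\gamma(I,T,\mathcal F)$, the protocol $Q$ either*

*(a) is safe and eager and obeys $\sigma$, or*

*(b) implements $\mathbf P[\emptyset]$.*

*Then $s$ is reachable, and $Q(s)=\mathtt{noop}$ if and only if $\Phi$ is true.*

*Consequently, executing $\mathbf P[\emptyset]$ given $I$ and $T$, and executing $\mathbf P[\sigma]$ given $I$, $T$, and $\sigma$, are PSPACE-complete.*

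## 5 Lower bounds for lexicographically optimal protocols

### 5.1 Work-conserving protocols

Theorem 8 uses priorities to control who yields to whom. One might hope that different priorities, perhaps depending on names and histories, would make the problem easy.

There is a second source of hardness that does not depend on priorities. An agent that moves up to the front learns that its predecessor has gone, but need not learn which move it made. If many agents report this at once, their listeners learn that a compatible set of moves was made, without learning the set. Deciding what follows from such reports is a satisfiability problem.

**Theorem 9.** *Let $\mathcal F\in\{\mathit{CR},\mathit{SO}\}$. There are intersections $I_n$ and finite transmission environments $T_n$, constructible in time polynomial in $n$, and a polynomial-time oracle algorithm with the following property. Let $Q$ be any work-conserving, lexicographically optimal intersection protocol for $\gamma(I_n,T_n,\mathcal F)$. Then the algorithm decides the satisfiability of any 3-CNF formula on $n$ variables by asking for the action of $Q$ at no more than 21 reachable states, all at times at most 4.*

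The proof constructs the states of two silent newcomers with conflicting moves. If the formula is satisfiable, these states can occur together, so safety forces one of the agents to wait. If it is unsatisfiable, each agent knows that the other's lane is blocked, so Lemma 5 forces it to go.

Such protocols therefore cannot be executed in polynomial time unless P = NP. Since $I_n$ and $T_n$ depend only on $n$, precomputation for the particular intersection does not help either: polynomial-size circuits for the protocols would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 5.2 Communication between the fronts only

Theorems 8 and 9 use transmission environments designed for the reductions. Hardness also arises in the smallest environment $T_0$.

**Theorem 10.** *Let $\mathcal F\in\{\mathit{CR},\mathit{SO}\}$. From a 3-CNF formula $\varphi$, one can compute in polynomial time an intersection $I$ and a local state $s$ at time 3 with the following property. Suppose that, in $\gamma(I,T_0,\mathcal F)$, the protocol $Q$ either*

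*(a) is a lexicographically optimal intersection protocol that lexicographically dominates $P^{\mathit{intent}}$, or*

*(b) implements $\mathbf P[\emptyset]$.*

*Then $s$ is reachable, and $Q(s)=\mathtt{go}$ if and only if $\varphi$ is unsatisfiable. Part (b) also holds in the context where the adversary chooses an arbitrary transmission environment.*

## 6 Discussion

The closest earlier result is due to Moses and Tuttle [13], who showed that optimal simultaneous action under general omissions requires NP-hard computation. Bazzi and Neiger [4] extended this to almost-optimal protocols, and Moses [11] showed that an NP oracle suffices for simultaneous consensus. There the difficulty lies in explaining lost messages by a bounded number of faulty agents. Here it lies in inferring the actions of agents that are no longer heard, and it arises already with crash failures.

Saffidine, Schwarzentruber, and Zanuttini [14] showed that executing multi-agent knowledge-based programs is PSPACE-complete when the programs are part of the input. Simulating a quantifier by an agent that does not observe a variable is a standard device in such proofs. Theorem 8 realizes this device with one given program and the dynamics of queues. The clause lanes in Theorems 9 and 10 follow Karp's reduction from satisfiability to clique [9]. Dasler and Mount [6] proved NP-completeness for a different traffic problem, the centralized planning of trajectories.

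Optimality relative to a limited information exchange was introduced in [2] and studied further in [3, 10]. Our results give a computational reason for adopting it for intersections, even when bandwidth is plentiful.

The results have limits. They concern families in which the number of lanes grows, and we do not claim that the conflict relations come from planar road layouts. We have not proved hardness for *every* lexicographically optimal protocol: whether Theorem 9 holds without work conservation is open. For work-conserving, lexicographically optimal protocols, a gap remains between NP-hardness and the polynomial-space upper bound of Propositions 6 and 7.

## A Proofs for Section 3

We use one observation repeatedly. If a lane is empty at time $t$, we may add a silent newcomer with any move to that lane at time $t$. This changes the state of no other queued agent through time $t$.

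**Lemma 11.** *Let $Q$ be safe. Suppose that in every run, the front agent of lane $g$, if there is one, goes at time $t$. Then no agent whose move conflicts with all moves from $g$ goes at time $t$.*

*Proof.* If $g$ is occupied, this follows from safety. If it is empty, add a silent newcomer to it and apply the first case. ∎

### Proof of Lemma 4

Suppose that an intersection protocol $Q'$ strictly lexicographically dominates the eager protocol $Q$. Let $t$ be the least time at which some corresponding runs differ in who goes. All corresponding runs have the same states through time $t$. For every adversary, whoever goes at time $t$ under $Q$ therefore also goes under $Q'$.

For some adversary, an agent $i$ goes at time $t$ under $Q'$ but not under $Q$. Since $Q$ is eager, there is an adversary that gives $i$ the same state and for which an agent $j$ with a conflicting move goes at time $t$ under $Q$. For that adversary, both $i$ and $j$ go under $Q'$, contradicting safety. ∎

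### Proof of Lemma 5

Let $Q$ be lexicographically optimal. Suppose that a silent newcomer $i$ has the stated knowledge in a reachable state $s$ at time $t$, but $Q(s)=\mathtt{noop}$. Let $Q'$ agree with $Q$, except that $Q'(s)=\mathtt{go}$. Then $Q'$ strictly lexicographically dominates $Q$. We obtain a contradiction by showing that $Q'$ is safe and live.

It suffices to consider a run $r$ of $Q'$ in which $s$ occurs. In $r$, agent $i$ is in a queue only at time $t$, is alone there, and sends nothing. By induction on time, the other agents have the states that they would have under $Q$ if $i$ were deleted from the arrival schedule.

*Safety.* Agent $i$ is in no collision, by what it knows in $s$. Up to any given time, the other agents behave as in a run of $Q$ in which $i$ arrives later. So they do not collide either.

*Liveness.* Suppose that an agent $j$ stays at the front of lane $l$ forever in $r$. We reschedule $i$ to arrive in lane $l$, with a failed transmitter, after time $t$ and after $j$ has reached the front.

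If $l$ has finitely many arrivals, we put $i$ after the last one. Otherwise, we wait until the queue in $l$ extends beyond every position mentioned in $T$, insert $i$, and postpone the remaining arrivals in $l$ by one step. The postponed agents are never heard while $j$ stays.

In both cases, induction on time shows that $j$ has the same states in the resulting run of $Q$ as in $r$. So $j$ never goes, contradicting the liveness of $Q$. ∎

## B Proofs for Section 4

### Proof of Proposition 6

When every lane is heard, $S$ is a maximal conflict-free subset of the moves at the fronts. So $P^{\mathit{intent}}$ is work-conserving.

Let $Q$ be safe and lexicographically dominate $P^{\mathit{intent}}$. Take a run of $Q$ that is saturated through $t$. Suppose that it first differs from the corresponding run of $P^{\mathit{intent}}$ at a time $t'\le t$. Then at time $t'$, protocol $Q$ releases a strict superset of a maximal conflict-free set, contradicting safety. So the two runs agree through time $t$, and nobody waits unnecessarily at that time. ∎

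### Proof of Proposition 7

Agents that are not at the front perform $\mathtt{noop}$. Give the state of a front agent *rank* 0 if $R$ selects it. Otherwise, let its rank be the position, from 1 to $k$, of its lane in the current order. The time and the rank can be read from the state.

The test at a state depends only on actions at earlier times and on actions of smaller rank at the same time. Induction on (time, rank) therefore gives an implementation, unique on reachable states, as in [1, Section 8].

*Safety.* Consider two agents that go together. If $R$ selects both, their moves are compatible. Otherwise the one of larger rank, say $i$, knows $V_i$, which gives the same conclusion.

*Liveness.* A traffic light selects every move infinitely often. For the other two rules, the front agent of the first lane in the order always goes.

*Eagerness and domination.* If no agent with a conflicting move is going, then $V_i$ holds, so the implementation is eager. Every agent selected by $R$ goes. Corresponding runs have the same states up to their first difference, so for $R=P^{\mathit{intent}}$ this gives lexicographic domination.

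*Space.* The same induction shows that actions are invariant under renaming agents. To evaluate a state $s$ at time $t$, we may thus take all names from $\{1,\dots,kt\}$. If $s$ has rank 0, we answer $\mathtt{go}$.

Otherwise, we enumerate all patterns of arrivals and failures through time $t$. We simulate each one, using recursive calls for the actions before time $t$. Whenever $s$ occurs, we recursively evaluate the front agents of smaller rank that have conflicting moves. We answer $\mathtt{go}$ if none of them goes in any of these runs. The recursion has depth at most $t(k+1)$, and each level uses polynomial space. ∎

### Proof of Theorem 8

Deciding quantified Boolean formulas is PSPACE-complete [15]. We may assume that
$$\Phi=\exists x_n\forall x_{n-1}\cdots\exists x_2\forall x_1\,\varphi,$$
with $n$ even. Let $X=\{x_1,\dots,x_n\}$.

**A circuit with partial observation.** Take a NAND circuit for $\varphi$, with output gate $c_0$, in which each variable is read by exactly one gate, and that gate has no other input. Append gates $c_1,\dots,c_n$, where the only input of $c_i$ is $c_{i-1}$. Write $\mathrm{In}(v)$ for the set of inputs of a gate $v$.

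Let $H(c_i)=\{x_{i+1},\dots,x_n\}$ for $i\ge1$, and let $H(v)=X$ for all other gates. For $y\in\{0,1\}^X$, define $\mathrm{val}_x(y)=y_x$ for a variable $x$. For a gate $v$, define $\mathrm{val}_v(y)=1$ if and only if

> there are an assignment $y'$ that agrees with $y$ on $H(v)$ and an input $u\in\mathrm{In}(v)$ with $\mathrm{val}_u(y')=0$.

If $H(v)=X$, this is NAND, so $\mathrm{val}_{c_0}=\varphi$. Inductively, $\mathrm{val}_{c_i}=\exists x_i\,\neg\mathrm{val}_{c_{i-1}}$. Hence $\mathrm{val}_{c_n}$ is the truth value of $\Phi$.

Let $t(x)=2$ for variables, and let $t(v)=1+\max_{u\in\mathrm{In}(v)}t(u)$ for gates. Gates that read a variable have $t(v)=3$. Let $m=\max_v t(v)$.

**The intersection.** There are *guard lanes* $g_1,\dots,g_m$, numbered $1,\dots,m$. They are followed by one *working lane* for each variable or gate $v$, in order of nondecreasing $t(v)$. The two moves from lane $v$ are called $a_v$ and $d_v$.

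The following moves are *open* at time $t\le m$: both moves from $g_t$, every $a_v$ with $t(v)=t$, and every $d_u$ such that $u\in\mathrm{In}(v)$ for a gate $v$ with $t(v)=t$. The only conflicts are these:

- both moves from $g_t$ conflict with every move that is not open at time $t$;
- $a_v$ conflicts with $d_u$ for each $u\in\mathrm{In}(v)$.

For $t\le m$, let $\sigma(t)$ consist of the moves from $g_t$ and the open $d$-moves. This set is conflict-free. Complete the period with one phase for each lane, permitting all of that lane's moves. Finally, let
$$T=T_0\cup\{((x,1),(v,0)) : v\text{ a gate},\ x\in H(v)\}.$$

**Behavior common to all runs.** We use only that $Q$ is safe and eager and obeys $\sigma$ through time $m$. In both (a) and (b), the front agent of $g_t$ goes at time $t\le m$. By Lemma 11, only open moves are made at these times.

In case (b), an open move $d_u$ conflicts only with guard moves that are not open and with moves from later lanes. A front agent with that move therefore goes. So in this case too, $Q$ obeys $\sigma$ through time $m$, and it is safe and eager by Proposition 7.

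At time 2, the move $a_x$ of a variable lane conflicts with no open move, so by eagerness a front agent with that move goes. Through time $m$, the front agent of lane $x$ thus goes in exactly two cases: at time 2 with move $a_x$, and at time 3 with move $d_x$. Moreover, agents behind the front hear nothing. It follows that

> (∗) through time $m$, the queue in a variable lane $x$ and the messages sent from $(x,1)$ depend only on the arrivals and failures in lane $x$.

**Standard runs.** For each working lane $v$, fix an agent, which we also call $v$. A run is *standard through time $t$* if

- at time 1, each agent $v$ arrives in lane $v$ with move $a_v$ and transmits, and
- apart from these transmissions, no front agent transmits through time $t$.

For a run $r$ that is standard through time 2, let $y(r)_x=1$ if at time 2 an agent with move $a_x$ arrives in lane $x$ and transmits. Otherwise let $y(r)_x=0$.

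Let $v$ be a gate, and let $r$ be standard through $t(v)$. Agent $v$ stays at the front through time $t(v)$, since its move is not open earlier. It hears every transmitting front agent. It also hears position 1 of each lane in $H(v)$, which is where an agent arriving at time 2 stands. So every run $r'$ that it considers possible at time $t(v)$ is standard through $t(v)$, and $y(r')$ agrees with $y(r)$ on $H(v)$.

**Claim.** *If $v$ is a gate and $r$ is standard through $t(v)$, then agent $v$ goes at time $t(v)$ if and only if $\mathrm{val}_v(y(r))=0$.*

We use induction on $t(v)$.

Suppose that $\mathrm{val}_v(y(r))=0$. Let $r'$ be a run that $v$ considers possible, and let $u\in\mathrm{In}(v)$. Then $\mathrm{val}_u(y(r'))=1$. We show that the front agent of lane $u$ has move $a_u$ at time $t(v)$ in $r'$.

- If $u$ is a variable, then $t(v)=3$. The agent that arrived with move $a_u$ at time 2 is now at the front.
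- If $u$ is a gate, then by induction agent $u$ did not go at time $t(u)$. Its move is open at no other time, so it is still at the front.

The only open moves that conflict with $a_v$ are the $d_u$ with $u\in\mathrm{In}(v)$. So $v$ knows that no agent with a conflicting move is going, and it goes by eagerness.

Now suppose that $\mathrm{val}_v(y(r))=1$, with witnesses $y'$ and $u$. Construct a run $r'$ through time $t(v)$ as follows.

- The designated agents arrive at time 1 and transmit only then.
- The lanes in $H(v)$ have the same arrivals and failures as in $r$.
- In each other variable lane $x$ with $y'_x=1$, an agent with a fresh name and move $a_x$ arrives at time 2 and transmits only then.
- Nobody else arrives.

This failure pattern is permitted by $\mathcal F$. By (∗), the run $r'$ is standard through $t(v)$, satisfies $y(r')=y'$, and gives $v$ the same state as $r$. Without changing that state, we now arrange that the front agent of lane $u$ has move $d_u$ at time $t(v)$.

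- If $u$ is a gate, then by induction agent $u$ goes at time $t(u)$ in $r'$. Its lane is empty at time $t(v)$, and we add a silent newcomer with move $d_u$.
- If $u$ is a variable, then $t(v)=3$ and $y'_u=0$. At time 3, either the front agent of lane $u$ already has move $d_u$, or the lane is empty, or its front agent has never transmitted. In the second case we add a silent newcomer with move $d_u$. In the third we change that agent's move to $d_u$. This affects nobody else, since the agent was not at the front before time 3.

Since $d_u\in\sigma(t(v))$, this agent goes. By safety, $v$ waits. This proves the claim.

Take the run in which only the designated agents arrive through time $m$, and they transmit only at time 1. Let $s$ be the state of agent $c_n$ at time $t(c_n)$. It records the announcements at time 1 and silence afterwards, so it is computable in polynomial time and does not depend on $Q$. By the claim, $Q(s)=\mathtt{noop}$ exactly when $\Phi$ is true.

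By Proposition 7, the implementation of $\mathbf P[\sigma]$ satisfies (a), and both execution problems are in PSPACE. ∎

## C Proofs for Section 5

### Proof of Theorem 9

**The intersection.** $I_n$ has seven exits and consists of two identical *halves*. Each half has

- a *clause lane* and a *switch lane* for every clause of three literals over the $n$ variables,
- two triples of lanes, $U$ and $U'$, and
- an *observer lane* $o(l)$ for each $l\in U\cup U'$.

Every lane has a move called *jam*. A clause lane also has one move for each of its three literals, a move *pass*, and two *escape* moves $e_U$ and $e_{U'}$. A switch lane has a move *on*. A lane $l\in U\cup U'$ has a move *claim*, and a move $f(l,l')$ for each lane $l'$ in the other triple. All remaining moves are called *idle*.

Jam moves in different halves conflict. The only other conflicts are the following, within a half:

1. jam with claim;
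2. a literal with its negation;
3. pass in a clause lane with on in that clause's switch lane;
4. two claims in the same triple;
5. for $W\in\{U,U'\}$, the move $e_W$ with every move other than claim from a lane in $W$;
6. $f(l,l')$ with $f(l',l)$.

The environment $T_n$ extends $T_0$ in two ways. Position 1 of $o(l)$ hears the front of $l$, and position 1 of a switch lane hears the front of that lane. Note that front agents hear only front agents.

Fix $Q$ and a formula $\varphi$. In the runs that we construct, an agent's name is determined by its lane and arrival time, and nothing fails before time 4.

**The first three steps.** At time 1, an agent with move jam arrives in every lane. By safety and work conservation, all agents of one half go and all agents of the other half wait. Call the latter half *active*. One query identifies it.

At times 2 and 3, each lane of the inactive half receives an agent with move pass or idle. At time 2, each active lane receives a second agent. We call the list $z$ of these second agents' moves a *configuration*.

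The moves at the fronts at time 2 are compatible, so all front agents go. At time 3, the active fronts therefore hold $z$. The run is saturated through time 3, and $z$ has no conflict with the inactive fronts. So a maximal conflict-free subset of $z$ goes. Given $z$, we can write down all states at time 3 in polynomial time.

From now on, all lanes mentioned are active. In each configuration below, the switch lanes of the clauses of $\varphi$ hold on, and every lane not otherwise specified holds a fixed idle move.

**Finding lanes that yield.** For $J\in U$, let $z(J)$ be the configuration with $e_{U'}$ in all clause lanes, and with claim in $J$ and in all three lanes of $U'$. The only conflicts are among the three claims in $U'$. So exactly one of those three agents goes, and all other agents of the configuration go. Let $w(J)\in U'$ be the lane of the claim that succeeds.

For $J'\in U'$, define $z(J')$ and $w(J')\in U$ symmetrically. Eighteen queries determine $w$.

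Of the nine pairs $(J,J')\in U\times U'$, three satisfy $J'=w(J)$ and three satisfy $J=w(J')$. Choose a pair that satisfies neither, and put
$$Z=w(J')\in U\setminus\{J\},\qquad Z'=w(J)\in U'\setminus\{J'\}.$$

If $\varphi$ is satisfiable, we also consider a configuration $z^*$, which the algorithm need not construct. Fix a satisfying assignment. In $z^*$, the lane of each clause of $\varphi$ holds a true literal, the other clause lanes hold pass, and $J$ and $J'$ hold claim. There are no conflicts, so everyone goes.

**Reporters.** At time 3, let a *reporter*, with a fixed move pass or idle, arrive in each clause lane, in each switch lane, and in $Z$, $Z'$, $o(J)$, and $o(J')$. The reporters are at position 1, so they do not affect who goes at time 3. For each of $z(J)$, $z(J')$, and $z^*$, all their predecessors go. At time 4 the reporters are therefore at the front. Let them transmit, and let all other transmitters crash.

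The reporters send the same messages at time 4 for all three configurations. Indeed, the only messages that they have heard are those sent at time 3 by the front agents of $J$, $J'$, and the switch lanes. Those agents have the same moves, and the same states at time 2, in all three cases.

In the run for $z(J)$, lane $J$ is vacated at time 3. At time 4, add a silent newcomer $A$ with move $f(J,J')$, and let $s$ be its state. Symmetrically, in the run for $z(J')$, add a silent newcomer $A'$ with move $f(J',J)$, and let $s'$ be its state.

Both states are reachable and computable in polynomial time. The last two queries ask for $Q(s)$ and $Q(s')$. We show that both answers are $\mathtt{go}$ exactly when $\varphi$ is unsatisfiable.

**If $\varphi$ is satisfiable.** In the run for $z^*$, both $J$ and $J'$ are vacated at time 3. Add both $A$ and $A'$ at time 4. They hear only the reporters, so their states are $s$ and $s'$. Their moves conflict, so they do not both go.

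**If $\varphi$ is unsatisfiable.** Consider *any* run of $Q$ in which $A$ has state $s$. Each reporter was behind the front at time 3 and at the front at time 4. So an agent went from each reporter's lane at time 3.

The reports also show that, at time 3, the fronts of $J$ and $J'$ held claim, and the fronts of the switch lanes of $\varphi$ held on. Since $A$ is at the front of $J$ at time 4, the claim in $J$ was made at time 3.

Consider the moves made at time 3 from the lanes of the clauses of $\varphi$. None is jam, by conflict 1, and none is pass, by conflict 3. They are not all literals, since by conflict 2 these would yield a satisfying assignment. So one of them is an escape move.

If it were $e_U$, then by conflict 5 the move made from $Z$ would be claim. That conflicts with the claim made from $J$. So it is $e_{U'}$, and by conflict 5 the move made from $Z'$ was claim. By conflict 4, the agent with move claim in $J'$ did not go. It is still at the front at time 4.

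The move $f(J,J')$ conflicts only with $f(J',J)$ and with the moves $e_U$. At time 4, the front of $J'$ holds claim, and the fronts of the clause lanes hold pass. Thus $A$ knows that no agent with a conflicting move is going. By Lemma 5, $Q(s)=\mathtt{go}$. The symmetric argument gives $Q(s')=\mathtt{go}$. ∎

### Proof of Theorem 10

**The intersection.** Let $\varphi$ have $p\ge1$ clauses. There are four exits and $k=p+4$ lanes. Lanes $4,\dots,p+3$ are clause lanes, each with three literal moves and an escape move $e$. Lane 3 has a move $d$ and three moves called $a$. The only conflicts are these:

- every move from lane 1 with every move from a clause lane;
- every move from lane 2 with the moves $a$;
- $d$ with the escape moves and with every move from lane $k$;
- a literal with its negation.

**Two runs.** As before, names are determined by lanes and arrival times. The run $r_e$ is as follows.

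- At time 1, an agent with move $e$ arrives in each clause lane.
- At time 2, a reporter with a fixed move arrives in each clause lane, and an agent with a move $a$ arrives in lane 3.
- At time 3, a silent newcomer $A$ arrives in lane $k$.

Everyone transmits through time 2, and only the reporters transmit at time 3.

If $\varphi$ is satisfiable, define $r_*$ in the same way, with two changes. The first agents in the clause lanes have literals that are true under a fixed satisfying assignment. Lane 3 is empty until a silent newcomer with move $d$ arrives at time 3.

We show that $Q$ has the following properties.

- **(i)** In $r_e$ and $r_*$, the first agents in the clause lanes wait at time 1 and go at time 2.
- **(ii)** In every run, at time 2, a front agent goes if it is in lane 2 or has move $d$.
- **(iii)** In $r_*$, the agent with move $d$ goes at time 3.
- **(iv)** $A$ goes at time 3 if it knows that no agent with a conflicting move is going.

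*Case (a).* First, $Q$ agrees with $P^{\mathit{intent}}$ at time 1 in every run. By domination, everyone released by $P^{\mathit{intent}}$ at time 1 goes under $Q$. Conversely, suppose that a front agent $i$ waits at time 1 under $P^{\mathit{intent}}$. Its move conflicts with some $b\in S$ from an earlier lane. If that lane is heard, its front agent has move $b$. If it is not heard, replace its contents by a silent newcomer with move $b$, which changes neither $S$ nor the state of $i$. In both cases an agent with move $b$ goes under $P^{\mathit{intent}}$, and hence under $Q$. By safety, $i$ waits under $Q$.

It follows that, in every run, everyone released by $P^{\mathit{intent}}$ at time 2 goes under $Q$. Computing $S$ at times 1 and 2 now gives (i) and (ii).

In $r_*$, all front agents go at time 2 under both protocols, so the corresponding runs still agree. Lane 3 comes first at time 3, and domination gives (iii). Property (iv) is Lemma 5.

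*Case (b).* For $t\le3$, the front agent of lane $t$ always goes at time $t$. This gives (iii). It also gives (ii), since $d$ is compatible with the moves from lane 2.

By Lemma 11 applied to lane 1, the agents in the clause lanes wait at time 1. At time 2, lane 1 comes last in the order. These agents hear one another and, in $r_e$, the front of lane 3. So each knows that no earlier lane has a conflicting move at its front, and each goes. This gives (i). Property (iv) is immediate from the program.

**Conclusion.** By (i), agent $A$ has the same state $s$ in $r_e$ and, when it is defined, in $r_*$. This state records that each reporter arrived behind the front at time 2, heard nothing, and reached the front at time 3. It is reachable and computable in polynomial time.

If $\varphi$ is satisfiable, then (iii) and safety give $Q(s)=\mathtt{noop}$.

Suppose that $\varphi$ is unsatisfiable, and consider any run in which $A$ has state $s$. An agent went from each clause lane at time 2. By safety, their moves are not all literals, so one of them was $e$.

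By (ii) and safety, the front of lane 3 did not hold $d$ at time 2. Nor was that lane empty, since adding a silent newcomer with move $d$ would then produce a collision. So its front agent had a move $a$. By (ii) and Lemma 11 applied to lane 2, that agent did not go.

Thus $A$ knows that the front of lane 3 does not hold $d$ at time 3. No other move conflicts with that of $A$, so (iv) gives $Q(s)=\mathtt{go}$.

In case (b), we used $T=T_0$ only to describe the runs $r_e$ and $r_*$. These are also runs of the context in which the adversary chooses the transmission environment, so the proof applies there as well. ∎
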